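# Earning Trust in Multi-Agent Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents who play the same stochastic bandit can divide the cost of exploration even when some of them are malicious. Existing guarantees take some trust for granted, such as a known number of honest agents, and they end with the bandit. We ask what a track record is worth when the same $n$ honest and $m$ malicious agents face $L\le T$ bandits in succession, each with horizon $T$, and know only that at least $h$ agents are honest. We determine the answer, including the constant. If malicious agents see all past pulls and rewards, the optimal regret per agent and per bandit, as $L\to\infty$, is the Lai–Robbins constant times
$$\frac{\log (T/L)}{h}+\frac{\log L}{n}.$$
Thus $m$ drops out, and when $L=T$, agents who assume nothing ($h=1$) do as well as agents who are told who is honest. The optimal factor falls to $\max\{\log(T/L)/h,\ \log(T)/n\}$ if malicious agents see only earlier messages. It rises to $\log(T)/h$ if they see future rewards.

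## 1 Introduction

Vial, Shakkottai and Srikant [1] study $n$ honest agents who play copies of a $K$-armed bandit and exchange arm recommendations, while $m$ malicious agents recommend whatever they like. Their agents block those who give poor advice, and obtain regret $O((m+K/n)\log(T)/\Delta)$, where $\Delta$ is the arm gap. In both of their applications, the agents outlive the bandit:

1. The machines that choose ads for one search keyword go on to other keywords, and a compromised machine remains compromised.
2. The users who compare restaurants also compare hotels, films and dentists, with the same spammers among them.

It is therefore natural to ask what a blocklist is worth on the next bandit. One may hope to stop paying for the $m$ malicious agents. More ambitiously, one may hope to dispense with assumed trust. The analysis in [1] assumes that the best arm has been assigned to an honest agent, and on a single bandit some such assumption is necessary (see Remark 1). Can a long record of good advice replace it?

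The obstacle is the agent that [1] calls *deceitful*, who behaves well in order to be believed later. Such an agent can have a perfect record, and one successful lie costs its victim regret of order $T$. We show that a record nevertheless has a precise value, which depends on what the deceitful agents can see.

### 1.1 Our contributions

We consider $L\le T$ consecutive bandits, called *tasks*. Honest agents know a lower bound $h$ on $n$, where $h=1$ means that nothing is assumed. Define $\Gamma$ as follows.

| Adversary | What it sees | $\Gamma$ |
|---|---|---|
| Blind | earlier messages | $\max\{\frac1h\log\frac TL,\ \frac1n\log T\}$ |
| Omniscient | everything so far | $\frac1h\log\frac TL+\frac1n\log L$ |
| Clairvoyant | future rewards as well | $\frac1h\log T$ |

**Lower bound:** No algorithm with subpolynomial regret can guarantee less than $\Gamma$ times the Lai–Robbins constant per agent and task, however much it communicates (Theorem 1). The cost is paid even when nobody lies.

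**Blocking coalitions:** We propose an algorithm that keeps a reputation for each *set* of agents. It treats one vote as one nat of evidence, and audits the outcome of the vote with fresh samples. Each agent sends $O(\log L)$ arm indices to each other agent per task.

**Upper bound:** The algorithm matches all three lower bounds, including the constant, whenever $L\to\infty$ (Theorem 2 and Corollary 1). It does not know $n$ or $m$ and needs no honest majority. To first order, no honest agent does worse than an optimal agent playing alone.

**Three adversaries:** The guarantee of [1] is the same for all three adversaries. Here the three optimal constants are distinct whenever $h<n$ and $L=T^a$ with $0<a<1$.

### 1.2 Related Work

The closest papers are [1] and its extension to general graphs [2], which build on the gossip algorithm of [3]. Applied to each task, they pay $O(m\log(T)/\Delta)$ every time on the complete graph. For $m=0$, Newton, Ganesh and Reeve [4] obtain the Lai–Robbins regret [5] divided by $n$, on average over agents. We reach that benchmark for every $m$, either when $h=n$ and $L\to\infty$, or when $L=T$ and nothing is assumed. Other work on bandits with Byzantine agents [6, 7, 8] treats a single task and assumes a bound on the number or fraction of such agents.

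Reputation has been studied in other learning models. Awerbuch and Kleinberg [9] consider non-stochastic bandits. Christiano [10] considers full-information prediction, uses the device of one expert per subset of users, and asks about amortizing over several services. Resnick and Sami [11] show that a manipulation-resistant recommender must discard some honest information. Sobel [12] analyzes an adviser who builds credibility in order to spend it. We know of no earlier result on how the logarithmic regret depends on the length of a track record.

Our sampling rule is KL-UCB [13], and Lemma 1 adapts its standard analysis [14, Chapter 10]. Our weight update follows Winnow [15], in the slow-promotion form that Chase and Mehalel [16] use for apple tasting. A related rule for individual voters appears in DSybil [17]. The lower bound builds on the change of measure of [5].

### 1.3 Organization

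Section 2 gives the model and Section 3 a general algorithm. Sections 4 and 5 contain the lower and upper bounds, and Section 6 concludes. Complete proofs are in the appendices.

## 2 Preliminaries

There are $N=n+m\ge2$ agents on a complete graph. The set $H$ of $n$ honest agents is fixed and unknown. Honest agents know $N$, $K\ge 2$, $T$, $L\le T$, and an integer $h$ with $1\le h\le n$. They may use private random seeds, drawn at the outset.

An *instance* is a vector $\mu\in(0,1)^K$ of Bernoulli means with a unique largest entry $\mu_*$. Let $\Delta_k=\mu_*-\mu_k$, and let $d$ denote Bernoulli relative entropy. Define
$$c_\delta(\mu)=\sum_{k:\Delta_k>0}\frac{\Delta_k}{d(\mu_k+\delta\Delta_k,\mu_*)},\qquad c(\mu)=c_0(\mu).$$
A lone agent's optimal regret is $(1+o(1))c(\mu)\log T$ [5, 13].

Task $\ell\in\{1,\dots,L\}$ has instance $\mu^\ell$ and lasts $T$ steps. The instances are arbitrary. At step $t$, each honest agent $i$ pulls an arm $I^{(i)}_{\ell,t}$ and observes an independent reward. Then all agents send messages simultaneously. A recipient knows who sent each message, but a sender may tell different recipients different things. The regret per task and its average are
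$$R^{(i)}=\frac1L\sum_{\ell=1}^L\sum_{t=1}^T\mathbb E\,\Delta^\ell_{I^{(i)}_{\ell,t}},\qquad \bar R=\frac1n\sum_{i\in H}R^{(i)}.$$
We write $\bar c_\delta=\frac1L\sum_\ell c_\delta(\mu^\ell)$ and $\bar c=\bar c_0$.

One randomized adversary controls the malicious agents. It knows $H$, the algorithm and the instances. Its messages at a given step may also depend on the following.

- **Blind:** honest messages sent at earlier steps.
- **Omniscient:** all seeds, and all honest pulls, rewards and messages up to and including that step.
- **Clairvoyant:** all of the above, and the rewards that future pulls would produce.

The second class contains the omniscient strategy tested in [1]. The third is permitted by the formal model of [1], which requires only measurability.

## 3 General algorithm

We first describe a template that leaves the treatment of trust unspecified. Its parameters are integers $D,\Lambda,M$ and reals $x_0,p$.

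**Runs:** A *run* consists of one or more *phases* of $D$ steps, and uses only the samples collected in that run. Each phase has a *level* $x\ge0$. An arm with $s\geq 1$ samples of mean $\hat\mu$ has index
$$\max\{z\in[\hat\mu,1]:\ s\,d(\hat\mu,z)\le x_0+x\},$$
and an unsampled arm has index $\infty$. The agent always pulls an arm of largest index. The *output* of a phase is the arm pulled most often in it. Ties are broken by label. Roughly, reaching level $x$ costs regret $c(\mu)x$ and gives error probability $e^{-x}$.

**Strikes:** Agent $i$ counts strikes against every other agent across tasks, and permanently *blocks* any agent with $M$ strikes. Unscheduled messages are ignored. A missing or malformed message names no arm.

**Algorithm 1** (one task, executed by honest agent $i$).

1. **Vote.** Start a run, and start out *unsatisfied*. For $r=1,\dots,\Lambda$:
   - If unsatisfied, play a phase at level $r$ and send its output to everyone, including $i$, as a *vote*. The output of phase 1 is $i$'s *candidate* $b$. Call `Check`, which may make $i$ satisfied.
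   - Otherwise, play a phase at the previous level and send nothing.
2. **Audit.** Start a new run and play one phase at level $p$. Send its output to everyone, including $i$, as a *report*.
3. **Decide.** If $i$ is satisfied and every unblocked agent reported $b$, play $b$ for the rest of the task. Otherwise, *review*:
   - Start a new run and play one phase at level $\log T$, with output $b'$.
   - If $i$ is satisfied and $b'\ne b$, call `Ban`.
   - Give a strike to each unblocked $j\ne i$ that did not report $b'$.
   - Play $b'$ for the rest of the task.

## 4 Deceitful strategies and lower bound

Fix $N,K,h$, one of the three adversary classes, and any $L=L(T)\le T$. Call an algorithm *consistent* if, for every finite set of instances, $R^{(i)}\le T^{o(1)}$ uniformly over task sequences from that set, honest sets with $|H|\ge h$, agents $i\in H$, and adversaries in the class. The algorithm need not follow our template.

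**Theorem 1.** *For every instance $\mu$ and $\xi\in(0,1)$, there is a distribution $\pi$ on $K$ instances with $\pi(\mu)\ge1-\xi$ such that the following holds. Let the tasks be drawn independently from $\pi$, let $|H|=n\ge h$, and let the malicious agents, if any, be silent. Then every consistent algorithm satisfies*
$$\liminf_{T\to\infty}\frac{\bar R}{\Gamma}\ \ge\ (1-\xi)\,\mathbb E\,\bar c ,$$
*where $\bar R$ is also averaged over the tasks.*

**Remark 1.** For $L=h=1$, all three values of $\Gamma$ equal $\log T$. Hence collaboration without assumed trust is worthless on a single task.

**Remark 2.** The tasks are random because an algorithm could exploit a predictable sequence of instances. The theorem says that no factor asymptotically smaller than $\Gamma$ can multiply $\bar c$ in a guarantee that holds for all sequences.

*Proof sketch.* The proof is in Appendix C. Consider the omniscient case, and a suboptimal arm $k$. The agents must guard against a world in which only a set $A\subset H$ of size $h$ is honest, while the rest of $H$ imitate honest agents perfectly.

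In about one task out of $L$, arm $k$ is best, yet the pooled samples show $\log L$ nats of evidence against it by bad luck alone. The imitators wait for such a moment and only then start to lie. From then on, $A$ is on its own. It must collect $\log(T/L)$ further nats to keep a loss of $T$ from dominating the total over $L$ tasks. Thus the first $\log L$ nats can be divided among $n$ agents, but the remainder only among $h$. ∎

## 5 Proposed algorithm and upper bound

We set
$$\Lambda=\lceil\log L\rceil,\qquad \varepsilon=\max\Big\{\frac1{\log T},\ N\sqrt{\frac{2(1+\log L)}{L}}\Big\},\qquad q=\frac{\varepsilon}{N\Lambda D},$$
$$x_0=\log\frac{K\Lambda D}{q},\qquad M=\Big\lceil\frac{\varepsilon L}{N}\Big\rceil,\qquad \eta=\frac{N}{\varepsilon L}.$$

The *clairvoyant version* takes $p=\log(T)/h$. Its `Check` makes the agent satisfied at once, and its `Ban` does nothing.

The other two versions take $p=\log(T/L)/h$ and use Algorithm 2, with $\theta=0$ in the *omniscient version* and $\theta=1$ in the *blind version*.

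**Algorithm 2** (reputations, kept by agent $i$ across tasks). A *coalition* is a set $G$ of at least $h$ agents. It has weight $w(G)$, initially $2^{-N}$. When an agent is blocked, every coalition containing it gets weight zero.

- `Check`: Let $v_j$ be the number of votes for $b$ received from $j$ so far in this task. A coalition $G$ *endorses* $b$ if
$$\sum_{j\in G}v_j+\theta(|G|-h)p\ \ge\ \Lambda .$$
If the endorsers have total weight at least 1, become satisfied and record the endorsers. Otherwise, multiply the weight of each endorser by $1+\eta$.
- `Ban`: Set $w(G)=0$ for each endorser $G$ recorded in this task of which at least $\theta(|G|-h)$ members reported $b$.

**Remark 3.** The motivation for coalitions is that a malicious agent can err exactly when some honest agent does. Each of the two then has a plausible record, but their votes are not independent evidence. A wrong endorsement discredits the set that made it without identifying a culprit.

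**Theorem 2.** *Suppose all nonzero gaps in all tasks are at least $\Delta$, and*
$$\varepsilon\le1,\qquad D>K\Big(1+\frac{2(x_0+1+\log T)}{\Delta^2}\Big),\qquad(\Lambda+2)D\le T. \tag{1}$$
*Let the honest agents run the version for a given adversary class. Then for every $H$ with $|H|\ge h$, every adversary in the class, and every $\delta\in(0,1/2]$,*
$$\bar R\ \le\ \bar c_\delta\,\Gamma+O\left(\frac K\Delta\Big(\log (ND)+\frac1{\delta^2}+N\sqrt{\frac{\log L}{L}}\,\log T\Big)\right), \tag{2}$$
*with an absolute implied constant. Each $R^{(i)}$ obeys (2) with $\log T$ in place of $\Gamma$. In the clairvoyant version, each $R^{(i)}$ obeys (2) itself.*

**Corollary 1.** *Fix $N$, $K$ and a finite set of instances. Let $D=\lceil\log^2T\rceil$, and let $L\to\infty$ with $L\le T$. Then the algorithm is consistent and $\bar R\le(1+o(1))\,\bar c\,\Gamma$, uniformly over task sequences and adversaries. By Theorem 1, this is optimal for each of the three classes.*

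Indeed, (1) holds for large $T$, and $\Gamma\ge\log(T)/n$. It remains to take $\delta=(\log T)^{-1/4}$ in (2). This choice of $D$ requires no knowledge of the gaps.

**Remark 4.** For $h=1$ and an omniscient adversary, $\Gamma=\log T-(1-1/n)\log L$. With many honest agents, $\sqrt T$ tasks nearly halve the single-agent regret. With $T$ tasks, the agents match the oracle baseline of [1], in which malicious agents are identified in advance.

**Remark 5.** If $L\ge N^2\log^3T$, the last term in the parentheses of (2) is at most 1. The number of malicious agents then enters only through an additive $O(K\log(N)/\Delta)$. This does not address the conjecture in [1] that linear dependence on $m$ is necessary, which concerns one task.

**Remark 6.** If $L>T$, one can restart the algorithm in blocks of $\lfloor T/2\rfloor$ to $T$ tasks. This gives $(1+o(1))\bar c\log(T)/n$ against blind and omniscient adversaries. That is optimal by the truthful strategy in Appendix C, whose analysis does not use $L\le T$.

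*Proof sketch.* The proof is in Appendices A and B. We bound three sources of regret.

**Votes:** The number of wrong honest votes has an exponential tail with rate one. Hence $H$ is unlikely to endorse a wrong arm in any of the $L$ tasks, and its weight survives. That weight grows whenever an endorsement by $H$ is ignored, so few are ignored. The honest agents therefore cast about $\log L$ votes per task between them, although none of them need identify $H$.

**Audits:** A wrong endorsement is usually exposed by the audit, which destroys a unit of weight. Little weight is ever created, so few wrong endorsements are accepted. Each survives $h$ honest audits with probability at most $qL/T$. A blind adversary must report before it learns the honest audit results, so the other $n-h$ audits can also count as votes.

**Reviews:** Almost every review gives someone a strike or follows an ignored endorsement by $H$. Reviews therefore occur in an $O(\varepsilon)$ fraction of tasks. ∎

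## 6 Conclusion

We found the exact first-order value of a track record in collaborative bandits. Against an omniscient adversary, a record of $L$ tasks lets $\log L$ of the required $\log T$ nats be shared among all honest agents. Against a blind adversary it is worth more. Against a clairvoyant one, regret still loses its dependence on $m$, but no trust beyond $h$ can be earned.

Three questions remain. Our algorithm stores up to $2^N$ weights, and we do not know whether polynomial time suffices. Our sharp blind and omniscient bounds concern the average honest agent, and we have not determined the best bound for the worst one. Finally, the clairvoyant case is open for $L$ much larger than $T$.

## A Proof of Theorem 2

The definition of $\varepsilon$ and (1) give
$$\varepsilon L\ge2N^2(1+\log L),\qquad \Lambda\ge3,\qquad D\ge15,\qquad \eta\le1,\qquad q\le\varepsilon/90,\qquad 1/T\le\varepsilon. \tag{3}$$

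Give each of the three runs of each honest agent in each task its own independent *table* of rewards. Entry $(k,s)$ is the reward for the $s$-th pull of arm $k$ in that run. A review has a table even if it does not take place.

For blind and omniscient adversaries, this is the usual equivalent description of the process. It is also valid for the clairvoyant version. There the pulls within a run do not depend on any message, and the adversary influences only whether the review is carried out. All our bounds for that version use only quantities determined by the tables.

**Lemma 1 (Runs).** *Consider a run of at most $\Lambda$ phases whose levels, possibly chosen adaptively, are nondecreasing and lie in $[0,1+\log T]$. There are random variables $X$ and $Y\ge0$, determined by its table, such that:*

*(a) Every phase with level at least $X$ outputs the best arm, and $\mathbb P(X>x)\le qe^{-x}$ for $0\le x\le1+\log T$.*

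*(b) If the last level is $x$, the gaps of the pulled arms sum to at most $c_\delta(\mu)(x_0+x)+Y$. Moreover, $\mathbb EY\le2K/(\delta^2\Delta)$.*

Let $\mathcal B_i$ be the event that $i$ ever blocks an honest agent. Let $\mathcal C_i$ be the event that $i$ ever sets $w(H)$ to zero, which is empty in the clairvoyant version. Let $r^{(i)}_\ell$ be the number of votes $i$ casts in task $\ell$. This is also the last level of its voting run.

**Lemma 2 (Honest reputations).** *For each $i\in H$, $\mathbb P(\mathcal B_i)\le1/T$ and $\mathbb P(\mathcal C_i)\le3\varepsilon$.*

**Lemma 3 (Votes).** *In the blind and omniscient versions, let $Q=(\Lambda-\theta(n-h)p)^+$. There are random phases $r^*_\ell$ such that, for each $\ell$ and each $i\in H$ respectively,*
$$\mathbb E\sum_{j\in H}\min\{r^{(j)}_\ell,r^*_\ell\}\le Q+2n,\qquad \mathbb E\sum_{\ell=1}^L(r^{(i)}_\ell-r^*_\ell)^+\le6\varepsilon\Lambda L.$$

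**Lemma 4 (Reviews).** *Each honest agent performs at most $10\varepsilon L$ reviews in expectation.*

**Lemma 5 (Decisions).** *Each honest agent settles on a suboptimal arm in at most $3L/T$ tasks in expectation.*

By Lemma 1(b), the three runs of agent $i$ in task $\ell$ cost at most
$$c_\delta(\mu^\ell)\big(3x_0+r^{(i)}_\ell+p+\mathbf 1\{\text{review}\}\log T\big)$$
plus three variables $Y$. Pinsker's inequality gives $c_\delta(\mu^\ell)\le2K/\Delta$. The rest of the task costs nothing if $i$ settles on the best arm, and at most $T$ otherwise. Averaging over agents and tasks, Lemmas 3–5 give, in the blind and omniscient versions,
$$\bar R\le\bar c_\delta\Big(p+\frac Qn\Big)+\frac{2K}\Delta\big(3x_0+2+6\varepsilon\Lambda+10\varepsilon\log T\big)+\frac{6K}{\delta^2\Delta}+3 .$$

If $\theta=0$, then $p+Q/n=p+\Lambda/n\le\Gamma+1$. If $\theta=1$, then $p+Q/n=\max\{p,(\Lambda+hp)/n\}\le\Gamma+1$. By (1), $D$ exceeds $K$, $\Lambda$ and $1/\varepsilon$, so $x_0=O(\log(ND))$. Substituting $\varepsilon$ and using $\Lambda\le1+\log T$ proves (2).

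For an individual agent, replace Lemma 3 by $r^{(i)}_\ell+p\le\Lambda+p\le1+\log T$. In the clairvoyant version, replace it by $r^{(i)}_\ell+p=1+\Gamma$. ∎

## B Proofs of lemmas for Theorem 2

Within a task, write $X^{\mathrm v}_j,X^{\mathrm a}_j,X^{\mathrm r}_j$ for the variable $X$ of honest agent $j$'s voting, audit and review runs. These are independent across runs, agents and tasks. Put
$$W_j=|\{r\in\{1,\dots,\Lambda\}:X_j^{\mathrm v}>r\}|,\qquad U_j=\mathbf 1\{X^{\mathrm a}_j>p\}.$$
By Lemma 1(a), agent $j$ casts at most $W_j$ wrong votes, and its report is wrong only if $U_j=1$.

### B.1 Runs (proof of Lemma 1)

Let $\hat\mu_{k,s}$ be the mean of the first $s$ entries for arm $k$, and let $s_0=2(x_0+1+\log T)/\Delta^2$. Set $X=\infty$ if $\hat\mu_{k,s}>\mu_k+\Delta/2$ for some suboptimal $k$ and some $s_0<s\le\Lambda D$. Otherwise set
$$X=\max_{1\le s\le\Lambda D}s\,d(\hat\mu_{*,s},\mu_*)\mathbf 1\{\hat\mu_{*,s}<\mu_*\}-x_0 .$$
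Apply the Chernoff bound to the best arm and Hoeffding's inequality to the others. For $0\le x\le1+\log T$, this gives
$$\mathbb P(X>x)\le\Lambda De^{-x_0-x}+(K-1)\Lambda De^{-s_0\Delta^2/2}\le qe^{-x}.$$

In a phase with level $x\ge X$, the best arm's index is always at least $\mu_*$. Hence a suboptimal arm $k$ with $s\ge1$ samples is pulled only if
$$\hat\mu_{k,s}\ge\mu_*\quad\text{or}\quad s\,d(\hat\mu_{k,s},\mu_*)\le x_0+x. \tag{4}$$
Since $X<\infty$, Pinsker's inequality rules out (4) for $s>s_0$. Each suboptimal arm is thus pulled at most $s_0+1$ times in the phase. As $D>K(s_0+1)$, the output is the best arm. This proves (a).

If $X\le0$, then (4) holds throughout the run with $x$ equal to the last level. A pull of $k$ then requires $s=0$, or $\hat\mu_{k,s}>\mu_k+\delta\Delta_k$, or $1\le s\le(x_0+x)/d(\mu_k+\delta\Delta_k,\mu_*)$. So the bound in (b) holds with
$$Y=\Lambda D\,\mathbf 1\{X>0\}+\sum_{k:\Delta_k>0}\Delta_k\big(1+|\{s\ge1:\hat\mu_{k,s}>\mu_k+\delta\Delta_k\}|\big).$$
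By Hoeffding's inequality, the set in the $k$-th term has expected size at most $1/(2\delta^2\Delta_k^2)$. Together with $\Lambda Dq\le1$, this bounds $\mathbb EY$. ∎

### B.2 Honest reputations (proof of Lemma 2)

An honest $j$ receives a strike from $i$ only in a task with $U_j=1$ or $X_i^{\mathrm r}>\log T$. These events are independent across tasks and have probability at most $2qe^{-p}$. Since $Lq/M\le1/(\Lambda D)\le1/45$, agent $i$ blocks $j$ with probability at most
$$\binom LM(2qe^{-p})^M\le\Big(\frac{2eLq}{M}\Big)^Me^{-pM}\le e^{-M(1+p)}.$$
By (3), $M\ge2N(1+\log L)$. Also $1+p\ge(1+\log(T/L))/N$. Thus $M(1+p)\ge2\log T$, and $\mathbb P(\mathcal B_i)\le N/T^2\le1/T$.

Suppose next that `Ban` zeroes $w(H)$ in a task with $X^{\mathrm r}_i\le\log T$. Then $b$ is suboptimal, $H$ endorsed it, and at least $\theta(n-h)$ honest agents reported it. Therefore
$$V:=\sum_{j\in H}(W_j+pU_j)\ge\Lambda.$$
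Lemma 1(a) gives
$$\mathbb Ee^{W_j}\le1+\sum_{r=1}^\Lambda e^r\,\mathbb P(X^{\mathrm v}_j>r)\le1+\Lambda q,\qquad \mathbb Ee^{pU_j}\le1+q.$$
By independence, $\mathbb Ee^V\le e^{2N\Lambda q}=e^{2\varepsilon/D}\le1+4\varepsilon/D$. Markov's inequality for $e^V-1$ yields
$$\mathbb P(V\ge\Lambda)\le\frac{4\varepsilon}{D(L-1)}\le\frac\varepsilon L .$$
A union bound over tasks gives $\mathbb P(\mathcal C_i)\le\mathbb P(\mathcal B_i)+Lq/T+\varepsilon\le3\varepsilon$. ∎

### B.3 Votes (proof of Lemma 3)

Say that $i$ *wastes* a phase if it calls `Check`, $H$ endorses its candidate, and $i$ remains unsatisfied. This requires $w(H)<1$, and it multiplies $w(H)$ by $1+\eta$. Since $(1+\eta)^{N/\eta}\ge2^N$,
$$\text{outside }\mathcal C_i,\text{ agent } i\text{ wastes at most }1+N/\eta\le2\varepsilon L\text{ phases over all tasks.} \tag{5}$$

Let $r^*_\ell$ be the first phase by whose end the honest agents have cast at least $Q$ votes for the best arm. Set $r^*_\ell=\Lambda$ if there is no such phase. Before phase $r^*_\ell$, they cast at most $Q$ correct votes and at most $\sum_jW_j$ wrong ones. In that phase they cast at most $n$ votes. Since $\mathbb EW_j\le\Lambda q\le1$, the first bound follows.

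If $i$'s candidate is the best arm and $r^{(i)}_\ell>r^*_\ell$, then $i$ wastes phases $r^*_\ell,\dots,r^{(i)}_\ell-1$. The candidate is wrong with probability at most $q$. By (5) and Lemma 2, the second expectation is at most $2\varepsilon L+\Lambda L(3\varepsilon+q)\le6\varepsilon\Lambda L$. ∎

### B.4 Reviews (proof of Lemma 4)

In expectation, at most $3qL$ tasks have $\max\{X^{\mathrm v}_i,X^{\mathrm a}_i,X^{\mathrm r}_i\}>0$. In any other task, every output of $i$ is the best arm, and a review has one of two causes.

- Agent $i$ is unsatisfied, which cannot happen in the clairvoyant version. Then $i$ itself cast $\Lambda$ votes for $b$, so $H$ endorses $b$ and phase $\Lambda$ was wasted. By (5) and Lemma 2, this happens in at most $5\varepsilon L$ tasks in expectation.
- An unblocked $j\ne i$ did not report $b=b'$. Then $j$ receives a strike. This happens at most $NM\le2\varepsilon L$ times.

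The total is at most $10\varepsilon L$. ∎

### B.5 Decisions (proof of Lemma 5)

Wrong reviews account for at most $qL/T$ tasks in expectation, and the event $\mathcal B_i$ for at most $L/T$. It remains to count tasks in which $i$ has blocked no honest agent and settles on a suboptimal $b$ without review. Say that $i$ is *fooled* in such a task.

Fix $A\subset H$ with $i\in A$ and $|A|=h$. Being fooled requires $U_j=1$ for all $j\in A$, which has probability at most $(qe^{-p})^h$. In the clairvoyant version this is at most $1/T$, and we are done.

In the other versions, call a task *critical* if $i$ has blocked no honest agent before it, $i$ becomes satisfied, and $b$ is suboptimal. In the blind version, require also that every unblocked agent outside $A$ reports $b$ to $i$. Agent $i$ can be fooled only in a critical task.

Whether a task is critical is independent of that task's audit tables for $A$ and review table for $i$. In the omniscient version, it is decided when voting ends. In the blind version, honest agents send nothing during the audit until its last step, so reports from outside $A$ do not depend on those tables. Conditionally on a task being critical, we therefore have two facts.

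- Agent $i$ is fooled with probability at most $(qe^{-p})^h\le qL/T$.
- With probability at least $1-2q\ge1/2$, both $X^{\mathrm a}_i\le p$ and $X^{\mathrm r}_i\le\log T$. Then $i$'s own report differs from $b$, its review finds $b'\ne b$, and it calls `Ban`.

In the second event, `Ban` zeroes every recorded endorser $G$ of positive weight. This is immediate for $\theta=0$. For $\theta=1$, such a $G$ has no blocked member, so its members outside $A$, at least $|G|-h$ in number, all reported $b$. In either case, weight at least 1 is destroyed.

The total weight starts at no more than 1, and each call to `Check` adds at most $\eta$. So the second event occurs at most $1+\eta\Lambda L\le2N\Lambda/\varepsilon$ times, and the expected number of critical tasks is at most $4N\Lambda/\varepsilon$. The expected number in which $i$ is fooled is then at most
$$\frac{4N\Lambda}{\varepsilon}\cdot\frac{qL}T=\frac{4L}{DT}\le\frac LT .$$
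Adding the three contributions proves the lemma. ∎

## C Proof of Theorem 1

For $\lambda\in(\mu_*,1)$ and each suboptimal $k$, let $\mu^{(k)}$ be $\mu$ with its $k$-th entry replaced by $\lambda$. Let $\pi$ be supported on $\mu$ and these instances, with positive mass on each. Choose $\lambda$ close to $\mu_*$, and then $\pi(\mu)\ge1-\xi$ close to 1, so that
$$\pi(\mu)\sum_{k:\Delta_k>0}\frac{\Delta_k}{d(\mu_k,\lambda)}\ge(1-\xi)\,\mathbb E\,\bar c. \tag{6}$$
Fix a suboptimal $k$, write $\mu'=\mu^{(k)}$, and fix $\gamma\in(0,1/3)$.

Call the setting of the theorem the *reference world*. The *transcript* $\omega$ of a task lists the pulls and rewards of all agents in $H$. The *past* consists of their seeds and all earlier transcripts. Given the past, let $P_\nu$ be the law of the transcript when the instance is $\nu$. Let $\bar{\mathbb P}$ be the reference law of the transcript of a uniformly chosen task, conditioned on its instance being $\mu$.

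For $A\subset H$, let $Z_A(t)$ be the log-likelihood ratio of $\mu_k$ against $\lambda$ for the rewards that $A$ draws from arm $k$ in the first $t$ steps of the task. The average of $Z_A(t)$ over all sets $A$ of size $h$ is $\frac hnZ_H(t)$.

For such a set, an *$A$-world* is defined as follows. Only $A$ is honest, the tasks are again drawn from $\pi$, and agents outside $H$ are silent. The adversary runs the algorithm for the agents in $H\setminus A$ on simulated seeds and rewards. Transcripts include these simulated agents. The simulated rewards have the true means, except as specified below in tasks with instance $\mu'$.

**Lemma 6.** *Let $E=E_T$ be a set of transcripts. Suppose some $A$-world, with an adversary in the given class, has two properties.*

*(i) The joint law of the seeds and all $L$ transcripts is within $o(1)$ of the reference law in total variation.*

*(ii) Given any past and instance $\mu'$, each $\omega\in E$ has probability at least $T^{\gamma-1}P_\mu(\omega)$.*

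*Then $\bar{\mathbb P}(E)\to0$.*

*Proof.* Fix $i\in A$, and let $F$ be the event that $i$ pulls $k$ at most $T/2$ times in the task. Consistency in the reference world gives $\bar{\mathbb P}(F)\to1$.

Under $\mu'$, the event $F$ costs $i$ at least $(\lambda-\mu_*)T/2$. The quantity $P_\mu(E\cap F)$ is a function of the past with values in $[0,1]$. By (i), its expectations in the two worlds differ by $o(1)$, uniformly over tasks. By (ii), in the $A$-world,
$$R^{(i)}\ge\pi(\mu')\,\frac{(\lambda-\mu_*)T}2\,T^{\gamma-1}\big(\bar{\mathbb P}(E\cap F)-o(1)\big).$$
Consistency forces $\bar{\mathbb P}(E\cap F)\to0$. ∎

We apply the lemma to four strategies. Put $u=\log L+\log\log T$, so that $Le^{-u}\to0$. Each of the inequalities (7)–(10) holds with $\bar{\mathbb P}$-probability tending to one.

**Truthful strategy.** If the adversary never deviates, (i) is trivial, and $P_{\mu'}(\omega)=e^{-Z_H(T)}P_\mu(\omega)$. Hence
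$$Z_H(T)>(1-\gamma)\log T. \tag{7}$$

**Blind strategy.** At the start of each $\mu'$ task, with probability $e^{-u}$, the adversary decides to simulate rewards from $\mu$ for the whole task. It ever deviates with probability at most $Le^{-u}$, which gives (i). A transcript has probability at least $e^{-u-Z_A(T)}P_\mu(\omega)$. The lemma gives $Z_A(T)>(1-\gamma)\log T-u$. Averaging over the finitely many sets $A$,
$$Z_H(T)>\tfrac nh\big((1-\gamma)\log T-u\big). \tag{8}$$

**Omniscient strategy.** Let $\sigma$ be the first step with $Z_H(\sigma)\ge u$, or $T$ if there is none. In each $\mu'$ task, the adversary simulates from $\mu'$ through step $\sigma$, and from $\mu$ afterwards.

Under $P_{\mu'}$, the process $e^{Z_H(t)}$ is a martingale with mean one. It therefore reaches $e^u$ with probability at most $e^{-u}$, which gives (i). A transcript has probability
$$\exp\big(-Z_H(\sigma)-Z_A(T)+Z_A(\sigma)\big)\,P_\mu(\omega).$$
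Applying the lemma and averaging over $A$ gives
$$Z_H(\sigma)+\tfrac hn\big(Z_H(T)-Z_H(\sigma)\big)>(1-\gamma)\log T.$$
The increments of $Z_H$ are bounded, so $Z_H(\sigma)\le u+O(1)$. Therefore
$$Z_H(T)>\tfrac nh(1-\gamma)\log T-\big(\tfrac nh-1\big)(u+O(1)). \tag{9}$$

**Clairvoyant strategy.** Let $\kappa=T^{\gamma-1}$ and $E=\{Z_A(T)\le(1-3\gamma)\log T\}$. Before each $\mu'$ task, the adversary plays the task out twice in private, using the actual seeds and future rewards of $A$. The simulated rewards come from $\mu$ in the first rehearsal and from $\mu'$ in the second. It carries out the first with probability
$$\kappa e^{Z_A(T)}\mathbf 1_E\le T^{-2\gamma},$$
evaluated on the first rehearsal's transcript. Otherwise it carries out the second.

The first rehearsal has law $e^{-Z_A(T)}P_\mu$, and the second has law $P_{\mu'}$. So the transcript that is carried out has law
$$\kappa\mathbf 1_EP_\mu+(1-f)P_{\mu'},$$
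where $f(\omega)$ is the conditional probability of discarding the second rehearsal given that its transcript is $\omega$. This proves (ii). We also have $0\le f\le T^{-2\gamma}$ and $\sum_\omega f(\omega)P_{\mu'}(\omega)=\kappa P_\mu(E)\le\kappa$.

For (i), condition on the past. The reference law of the next transcript is $P=\sum_\nu\pi(\nu)P_\nu$, and its law in the $A$-world is $P'=P+\pi(\mu')(\kappa\mathbf 1_EP_\mu-fP_{\mu'})$. Thus
$$\mathrm{KL}(P'\|P)\le\sum_\omega\frac{(P'(\omega)-P(\omega))^2}{P(\omega)}\le\frac{\kappa^2}{\pi(\mu)}+\frac{\kappa T^{-2\gamma}}{\pi(\mu')}=O(T^{-1-\gamma}).$$
Since $L\le T$, the chain rule and Pinsker's inequality give (i). Applying the lemma and averaging over $A$,
$$Z_H(T)>\tfrac nh(1-3\gamma)\log T. \tag{10}$$

**Finishing the proof.** Use (7) and (8) for the blind class, (9) for the omniscient class, and (10) for the clairvoyant class. In each case,
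$$\bar{\mathbb P}\big(Z_H(T)\ge n\Gamma-3n\gamma\log T\big)\to1 .$$
The negative part of $Z_H(T)$ has expectation at most $\bar{\mathbb E}e^{-Z_H(T)}=1$. Since $\gamma$ is arbitrary and $n\Gamma\ge\log T$, it follows that $\bar{\mathbb E}Z_H(T)\ge(1-o(1))n\Gamma$.

By Wald's identity, $\bar{\mathbb E}Z_H(T)$ equals $d(\mu_k,\lambda)$ times the expected number of honest pulls of arm $k$. Summing over suboptimal arms gives
$$\bar R\ge(1-o(1))\,\Gamma\,\pi(\mu)\sum_{k:\Delta_k>0}\frac{\Delta_k}{d(\mu_k,\lambda)},$$
and (6) completes the proof. ∎
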